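# Peak Splitting in the Look-Elsewhere Effect: Factorial Cumulants, Random-Matrix Statistics and the Remote Bias

Claude

*Autonomous unpublished manuscript*

## Abstract

In a search for a bump of unknown position, the factorial cumulants $\kappa_n(u)$ of the number of background maxima above a level $u$ measure the departure from a Poisson model. We ask which configurations of the field produce the $n$th cumulant. At high threshold, the answer is a single flat-topped peak that has split into $n$ maxima. For a Gaussian template, a fixed search length $T$ and every $n$, we prove

$$
\kappa_n(u)\sim C_n\,T\,u^{-(n-1)(2n-1)}e^{-c_nu^2/2},\qquad c_n=\frac{(2n-1)!!}{(2n-2)!!}=1,\ \tfrac32,\ \tfrac{15}8,\ \dots,
$$

with explicit constants $C_n>0$. The $2n-1$ critical points of the split peak, magnified by a factor proportional to $u$, converge in law to the eigenvalues of a traceless matrix from the Gaussian orthogonal ensemble (GOE). The analogous result for upcrossings gives the exact asymptotics of their factorial moments at every order.

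The same splitting governs the remote part of the greedy bump bias. For a signal of strength $Q\to\infty$, a competing maximum wins with probability asymptotic to $(1.395\ldots)\,Q^{-5/2}e^{-Q^2/6}$, whatever the search range. With suitable constants, all these results hold for a class of totally positive templates. They rest on a sharp inequality for the norm of a function with $n$ peaks.

## 1 Introduction

The usual treatment of the look-elsewhere effect counts high excursions of a matched-filter field [2, 3]. Their mean number gives the trials factor to leading order. Corrections come from realizations with more than one excursion.

Dorigo [1] recently organized such corrections by factorial cumulants, and made three observations. Adding the second and third cumulants greatly improves the Poisson estimate of the void probability. Two maxima at a small distance $r$ are suppressed by a factor $r^4$. Finally, when a strong signal loses to a competing maximum, the simulated winner tends to lie close to the signal.

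These observations suggest a question: **if the field has $n$ high maxima, where are they, and how likely is the event?** The quartic suppression points to $n$ separate, nearly independent peaks, with probability of order $e^{-nu^2/2}$. The observation on strong signals points the other way.

We show that high maxima cluster. The least costly way to produce $n$ of them is to raise one peak whose first $2n-1$ derivatives vanish, and then perturb it slightly. For a Gaussian template the cost grows like $2\sqrt{n/\pi}$ instead of $n$. Inside the cluster, a quadratic attraction competes with the short-range repulsion of critical points, and their balance is the GOE eigenvalue density.

Section 2 discusses earlier work, and Sec. 3 introduces the model and the flat-topped peaks. Section 4 proves that these peaks are optimal. Section 5 derives the cumulants and the GOE law, and Sec. 6 treats a strong signal. Section 7 specializes to the Gaussian template and Sec. 8 concludes. Appendix A completes the proof of one lemma.

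## 2 Related work

### 2.1 The Rice series

The factorial moments of the number of upcrossings enter the Rice series for the distribution of the maximum [6, 7]. Piterbarg [4] found the exact high-level asymptotics of the second-order term on short intervals. Azaïs, Bardet and Wschebor [5] extended it to arbitrary bounded intervals under conditions on the covariance. Taylor, Takemura and Adler [8] bounded the exponential order of the corresponding error on manifolds by means of a critical radius. Beliaev and Hegde [9] study the Poisson limit of high maxima. We know of no exact high-level asymptotics for factorial moments of order three or more.

### 2.2 Short-range correlations

Azaïs and Delmas [11] analyzed pair correlations of critical points. Ancona and Letendre [10] showed that the $k$-point function of the zeros of a smooth process vanishes like a Vandermonde determinant. We use their device of writing the Kac–Rice formula in divided differences. In [11] a GOE matrix describes the Hessian of an isotropic field. Its role here is different, since its eigenvalues describe positions on a line.

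### 2.3 Total positivity and flat limits

We use Schoenberg's representation of Pólya frequency functions [13, 14] and de Bruijn's integration formula [15]. The Gaussian case of the Pfaffian in Sec. 4 occurs in work of Tribe and Zaboronski [16] on the real Ginibre ensemble. The hump count in Appendix A is a variant of the fact that Gaussian smoothing creates no modes [18]. The number $1/c_n$ appears in Dette and Zhigljavsky [17] as the variance of the best estimator of a constant mean from derivatives at one point.

### 2.4 Position of the present work

The main new step is global. Proposition 4.1 shows that complete coalescence beats every other arrangement of $n$ peaks, including partially merged ones and those of unequal heights. This leads to asymptotics at all orders, to the GOE limit, and to the asymptotics of the remote bias defined in [1]. The case of two upcrossings is the known result of [4, 5] and serves as a check.

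## 3 Template model and flat-topped peaks

### 3.1 Observation model

Let $\psi$ be a Schwartz function with $\int\psi^2=1$, and let $dW$ be white noise. The null field, its covariance, and the field with a signal at the origin are

$$
Z(t)=\int\psi(a-t)\,dW(a),\qquad \rho(t)=\mathbb E[Z(0)Z(t)],\qquad Z_Q=Q\rho+Z .
$$

The search interval $[-L,L]$ is fixed, and $T=2L$. Write $\Delta(t)=\prod_{i<j}(t_j-t_i)$. Throughout we assume extended total positivity:

**(TP)** For every $d\ge1$, the ratio $\det[\psi(a_j-t_i)]_{i,j\le d}\big/\big(\Delta(a)\Delta(t)\big)$, extended by continuity, is positive on $\mathbb R^d\times\mathbb R^d$.

The Gaussian template and the Moyal template $\exp[-(a+e^{-a})/2]$ satisfy (TP). Up to positive factors and increasing changes of variables, both reduce to the extended totally positive kernel $e^{xy}$ [14]. The template $\operatorname{sech}a$ satisfies it by Cauchy's determinant formula.

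Let $\mathcal H$ be the reproducing kernel Hilbert space of $\rho$, with norm $\|\cdot\|$. The map $\rho(\cdot-t)\mapsto\psi(\cdot-t)$ embeds it isometrically in $L^2$. Its elements are smooth and vanish at infinity. Weak convergence implies locally uniform convergence of all derivatives. Translations are unitary and tend weakly to zero at large distances.

A *configuration* is a point $t\in\mathbb R^d$. Its distinct coordinates $s_j$ are its *nodes*, with multiplicities $d_j$. A function *vanishes at $t$* if it has a zero of order at least $d_j$ at each $s_j$. Let $D_ig=g[t_1,\dots,t_i]$ be the divided differences, let $e_i\in\mathcal H$ represent them, and let $V_t$ be the span of the $e_i$. The $e_i$ depend smoothly on $t$ and are linearly independent by (TP). An element is orthogonal to $V_t$ exactly when it vanishes at $t$. For $f\in V_t$ there are unique coefficients with

$$
\langle f,g\rangle=\sum_j\sum_{k<d_j}a_{jk}\,g^{(k)}(s_j).
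$$

We call $a_{j0}$ the *mass* of $f$ at $s_j$.

### 3.2 Flat-topped peaks

Let $\pi_k$ be the monic orthogonal polynomials of the spectral measure of $Z$, and let $h_k$ be their squared norms. Put

$$
\beta_k=|\pi_{2k}(0)|,\qquad c_n=\sum_{k=0}^{n-1}\frac{\beta_k^2}{h_{2k}} . \tag{1}
$$

The functionals $\zeta_k(g)=\big(i^k\pi_k(-i\partial)g\big)(0)$ are orthogonal, with squared norms $h_k$. Each equals $g^{(k)}(0)$ plus lower derivatives of the same parity. The coefficient of $g(0)$ in $\zeta_{2k}$ is $\beta_k>0$.

Let $f_n$ be the element of least norm with $f_n(0)=1$ and $f_n^{(k)}(0)=0$ for $1\le k\le 2n-1$. Orthogonality gives

$$
\langle f_n,g\rangle=\sum_{k<n}\frac{\beta_k}{h_{2k}}\,\zeta_{2k}(g),\qquad \|f_n\|^2=c_n,\qquad f_n^{(2n)}(0)=-\beta_n . \tag{2}
$$

The last identity follows from $\zeta_{2n}(f_n)=0$.

### 3.3 The cost of a small splitting

Let $m\in\{2n-1,2n\}$. For $t\in\mathbb R^m$ write $t_i=\tau+y_i$ with $\sum y_i=0$. Define $F_t$ as the element of least norm such that

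- $F_t-1$ vanishes at $t$, if $m=2n$;
- $F_t'$ vanishes at $t$ and $F_t(\tau)=1$, if $m=2n-1$.

In both cases $F_0=f_n$. Put $\mathcal E(t)=\|F_t\|^2$.

**Lemma 3.1.** For $m\ge2$,

$$
\mathcal E(t)=c_n+\frac{|y|^2}{\ell_m^2}+O(|y|^3),\qquad \ell_m^2=\frac{m(m-1)\,h_{2n-2}}{\beta_{n-1}\beta_n}. \tag{3}
$$

*Proof.* By stationarity take $\tau=0$. The map $y\mapsto F_y$ is smooth and symmetric, so its differential at $0$ vanishes on $\sum y_i=0$. Hence $\|F_y-f_n\|=O(|y|^2)$.

Let $G=F_y-1$ for even $m$, and $G=F_y'$ for odd $m$. Then $G(z)=G[y,z]\prod(z-y_i)$. The first factor is smooth in $(y,z)$ and equals $-\beta_n/m!$ at the origin. The product is $z^m-\frac12|y|^2z^{m-2}$ plus lower powers with coefficients $O(|y|^3)$. Therefore

$$
(F_y-f_n)^{(2n-2)}(0)=\frac{\beta_n|y|^2}{2m(m-1)}+O(|y|^3),
$$

and the lower derivatives of $F_y-f_n$ at $0$ are $O(|y|^3)$. Now apply (2) to $\mathcal E=c_n+2\langle f_n,F_y-f_n\rangle+O(|y|^4)$. ∎

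## 4 The cheapest way to make $n$ peaks

### 4.1 Balanced functions

Call $f$ *balanced at $t$* if $f\in V_t\setminus\{0\}$ and $f'$ vanishes at $t$. This will be the first-order condition for optimal peak positions.

**Lemma 4.1.** Let $f$ be balanced at $t\in\mathbb R^d$.

(a) The number $d$ is odd.

(b) The zeros of $f'$, counted with multiplicity, are exactly $t_1,\dots,t_d$.

(c) Suppose a node $s$ has odd multiplicity and an even number of the $t_i$ are smaller than $s$. Then the mass of $f$ at $s$ is nonzero.

*Proof.* Put $\Psi_i(a)=D_i[\psi(a-\cdot)]$ and $\Psi=(\Psi_i)_{i\le d}$. The matrix

$$
A_{ij}=\langle e_i,e_j'\rangle=\int\Psi_i\Psi_j'
$$

is skew-symmetric. A nonzero $f=\sum w_ie_i$ is balanced exactly when $Aw=0$. For $d=2k$, de Bruijn's formula [15], which holds for any $2k$ Schwartz functions, reads

$$
\operatorname{Pf}A=\frac1{2^kk!}\int_{\mathbb R^k}\det\big[\Psi(a_1),\Psi'(a_1),\dots,\Psi(a_k),\Psi'(a_k)\big]\,da . \tag{4}
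$$

By (TP), the integrand is $\Delta(a)^4$ times a positive function. Thus $A$ is invertible for even $d$, which proves (a).

If $f'$ vanished at a larger configuration $(t,z)$, then $f$ would also be balanced there. Its size $d+1$ is even, so (b) follows from (a). Part (c) is proved in Appendix A. ∎

By (2), $f_n$ is balanced at $0\in\mathbb R^{2n-1}$. Hence **the origin is the only critical point of $f_n$**, and $f_n<1$ elsewhere.

### 4.2 Attraction between peaks

Fix nodes $s_1<\dots<s_J$, integers $m_j\ge1$ and heights $\eta_j$, not all zero. Let $f$ be the element of least norm with

$$
f(s_j)=\eta_j,\qquad f^{(k)}(s_j)=0\quad(1\le k\le m_j),
$$

and put $\Xi(s,\eta)=\|f\|^2$.

**Lemma 4.2.** The mass of $f$ at $s_j$ is $\frac12\partial\Xi/\partial\eta_j$. If $\nabla_s\Xi=0$, then $f$ is balanced at a configuration with nodes $s_j$ and multiplicities $d_j\in\{m_j,m_j+1\}$.

*Proof.* We have $\Xi=b^{T}\Sigma^{-1}b$, where $b$ lists the prescribed values and $\Sigma$ is the Gram matrix of the constraints. The coefficients $a_{jk}$ of $f$ are the entries of $\Sigma^{-1}b$. Differentiation gives the first assertion, and also

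$$
\frac{\partial\Xi}{\partial s_j}=-2\sum_{k=0}^{m_j}a_{jk}f^{(k+1)}(s_j)=-2\,a_{j,m_j}\,f^{(m_j+1)}(s_j).
$$

If $a_{j,m_j}=0$, take $d_j=m_j$. Otherwise $f^{(m_j+1)}(s_j)=0$, and we take $d_j=m_j+1$. ∎

**Corollary 4.1 (Strict subadditivity).** For all $p,q\ge1$, we have $c_{p+q}<c_p+c_q$.

*Proof.* Let $\gamma(r)=\mathcal E(t)$, where $t$ consists of $2p$ copies of $0$ and $2q$ copies of $r$. By Lemma 3.1, $\gamma(r)>\gamma(0)=c_{p+q}$ for small $r>0$. As $r\to\infty$ the Gram matrix becomes block diagonal, so $\gamma(r)\to c_p+c_q$.

Suppose $\gamma'(r)=0$ for some $r>0$. By Lemmas 4.2 and 4.1(b), $F_t$ has no critical point in $(0,r)$. This contradicts Rolle's theorem, since $F_t(0)=F_t(r)=1$. Hence $\gamma$ is strictly increasing. ∎

### 4.3 The extremal inequality

Let $\mathcal A_n$ be the set of $f\in\mathcal H$ for which there are $t_1\le\dots\le t_{2n-1}$ such that $f'$ vanishes at $t$ and $f(t_i)\ge1$ for all odd $i$. It contains every element with $n$ strict local maxima of height at least $1$.

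**Proposition 4.1 (Coalescence is optimal).** Every $f\in\mathcal A_n$ satisfies

$$
\|f\|^2\ge c_n ,
$$

with equality exactly for the translates of $f_n$.

*Proof.* We use induction on $n$. Since $f_n\in\mathcal A_n$, the infimum is at most $c_n$.

*Existence of a minimizer.* Take a minimizing sequence $g_\nu$. Along a subsequence, its odd-indexed points form groups of bounded diameter whose mutual distances tend to infinity. Let the groups have sizes $n_l$ and locations $x_{\nu l}$. Along a further subsequence, $g_\nu(\cdot+x_{\nu l})$ converges weakly to some $\varphi_l\in\mathcal A_{n_l}$. Expanding $\|g_\nu-\sum_l\varphi_l(\cdot-x_{\nu l})\|^2\ge0$ gives

$$
\lim\|g_\nu\|^2\ge\sum_l\|\varphi_l\|^2 .
$$

With two or more groups, the right side is at least $\sum c_{n_l}>c_n$, by induction and Corollary 4.1. So there is one group, and $\varphi_1$ is a minimizer.

*Minimizers are balanced.* Let $(f,t)$ be any minimizer, with nodes $s_j$, multiplicities $m_j$ and heights $\eta_j=f(s_j)$. Then $f$ is the least-norm element of Sec. 4.2. Small displacements of the nodes keep that element in $\mathcal A_n$, so $\nabla_s\Xi=0$. By Lemmas 4.2 and 4.1(b), the $s_j$ are all the zeros of $f'$, with exact orders $d_j\in\{m_j,m_j+1\}$.

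The height $\eta_j$ can be varied in both directions if $\eta_j>1$, or if $s_j$ is not an odd-indexed point. In either case the mass at $s_j$ is zero.

*The maximum is $1$.* Let $s$ be a global maximum point of $f$. It is a zero of $f'$ of odd order. We have $f'>0$ on $(-\infty,s_1)$, because $f(-\infty)=0$ and $f(s_1)\ge1$. Also $f'>0$ immediately to the left of $s$. So $f'$ has an even number of zeros before $s$, counted with multiplicity. By Lemma 4.1(c) the mass at $s$ is nonzero, and therefore $f(s)=1$. In particular $f(t_i)=1$ for every odd $i$.

*There is one node.* Suppose $t_1<t_{2n-1}$. Between these points $f$ has a local minimum $s_j$ of height less than $1$. It is not an odd-indexed point, so $m_j=1$ and its mass is zero. Its order $d_j\in\{1,2\}$ is odd, so $d_j=1$. Thus $f$ remains balanced when this node is deleted. Deleting it changes the parity of the configuration, contradicting Lemma 4.1(a).

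All the $t_i$ therefore coincide, and $f=f_n(\cdot-t_1)$. ∎

## 5 Factorial cumulants at high threshold

### 5.1 Asymptotics at every order

Let $N_u$ count the points of $(-L,L)$ with $Z'=0$, $Z''<0$ and $Z>u$. This is the interior-maxima count of [1, Sec. 11]. Let $\mu_n(u)$ be its factorial moments. Its factorial cumulants are defined by the formal identity

$$
\log\Big(1+\sum_{n\ge1}\frac{\mu_nz^n}{n!}\Big)=\sum_{n\ge1}\frac{\kappa_nz^n}{n!}.
$$

Let $U_u$ count the upcrossings of $u$ in $(-L,L)$, with corresponding quantities $\mu_n^\uparrow$ and $\kappa_n^\uparrow$.

On $\mathcal W_m=\{x_1<\dots<x_m,\ \sum x_i=0\}$, the *traceless GOE law* has density proportional to $\Delta(x)e^{-|x|^2/2}$. Mehta's integral [20] gives

$$
\int_{\mathcal W_m}\Delta(x)e^{-|x|^2/2}\,dx=(2\pi)^{(m-1)/2}\prod_{j=1}^m\frac{\Gamma(j/2)}{\sqrt\pi}. \tag{5}
$$

For $n=\lceil m/2\rceil$ put

$$
K_m=\frac{\sqrt m\;\ell_m^{(m-1)(m+2)/2}}{\sqrt{h_1\cdots h_{2n-1}}}\Big(\frac{\beta_n}{m!}\Big)^{m}\prod_{j=1}^m\frac{(j-1)!\,\Gamma(j/2)}{\sqrt\pi}.
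$$

For $m=1$ the power of $\ell_m$ is read as $1$.

**Proposition 5.1 (Peak splitting).** Assume (TP), fix $n\ge1$, and let $u\to\infty$. Then

$$
\boxed{\ \frac{\kappa_n}{n!}\sim\frac{\mu_n}{n!}\sim\Pr(N_u\ge n)\sim\frac{TK_{2n-1}}{2\pi c_n}\,u^{-(n-1)(2n-1)}e^{-c_nu^2/2}\ } \tag{6}
$$

and

$$
\frac{\kappa^\uparrow_n}{n!}\sim\frac{\mu^\uparrow_n}{n!}\sim\Pr(U_u\ge n)\sim\frac{TK_{2n}}{\sqrt{2\pi}}\,u^{-(n-1)(2n+1)}e^{-c_nu^2/2}. \tag{7}
$$

Given $N_u\ge n$, with probability tending to one the search interval contains exactly $m=2n-1$ critical points $t_1<\dots<t_m$. For $m\ge2$,

$$
\Big(\tau,\ \frac{u}{\ell_m}(t_i-\tau)_{i\le m}\Big)\ \xrightarrow{\,d\,}\ \mathrm{Unif}[-L,L]\otimes(\text{traceless GOE law on }\mathcal W_m), \tag{8}
$$

where $\tau$ is their mean. Given $U_u\ge n$, the same statements hold for the solutions of $Z=u$, with $m=2n$.

We use three standard facts, each on a compact interval $I$.

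- For closed $F\subset C^k(I)$, we have $\limsup u^{-2}\log\Pr(Z/u\in F)\le-\frac12\inf\{\|f\|^2:f|_I\in F\}$. A finite infimum is attained [19].
- The number of critical points of $Z$ in $I$ has finite moments of all orders. This follows from [10, Theorem 1.14] applied to $Z'$.
- The Kac–Rice formula for tuples of zeros holds with bounded continuous weights depending on the path [6, Ch. 6]. By monotone convergence, it also holds with nonnegative lower semicontinuous weights.

We say that a function $g$ has *$n$ humps* if there are $t_1<\dots<t_{2n-1}$ such that the odd-indexed values $g(t_i)$ are positive and each even-indexed value is smaller than both its neighbours. The odd-indexed values are the *heights* of the humps.

If $g$ is $C^1$ and vanishes at infinity, the $t_i$ can be replaced by critical points without lowering the heights. To do so, first maximize $g$ on each interval cut out by the even-indexed points. Then minimize it between consecutive maximizers.

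*Proof of Proposition 5.1.*

*Localization.* Put $I=[-L-1,L+1]$. Let $E\subset C^{2n}(I)$ be the set of functions with $n$ humps of height at least $1$ at points of $[-L,L]$. Both $N_u\ge n$ and $U_u\ge n$ imply $Z/u\in E$.

Suppose $f\in\mathcal H$ and $g_\nu\in E$ converge to $f|_I$. Choose a smooth cutoff $\theta$ supported in $I$ and equal to $1$ on $[-L,L]$. The function $f+\theta(g_\nu-f)$ has $2n-1$ critical points, the odd-indexed ones of height at least $1$. They stay bounded because $f$ vanishes at infinity. Passing to the limit gives

$$
f|_I\in\overline E\quad\Longrightarrow\quad f\in\mathcal A_n\ \text{ and }\ \max_{[-L,L]}f\ge1 . \tag{9}
$$

Let $\mathcal O$ be a small open neighbourhood of $\{f_n(\cdot-\tau):|\tau|\le L\}$ in $C^{2n}(I)$. By (9) and Proposition 4.1, the infimum of $\|f\|^2$ over $\overline E\setminus\mathcal O$ exceeds $c_n$. Hence, for some $\varepsilon>0$,

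$$
\Pr(Z/u\in E\setminus\mathcal O)=O\big(e^{-(c_n+\varepsilon)u^2/2}\big). \tag{10}
$$

Both counts are at most one plus the number of critical points in $I$. By Hölder's inequality, the contribution of this event to $\mu_n$ or $\mu_n^\uparrow$ obeys the same bound with a smaller $\varepsilon$.

*Reduction to one tuple.* Fix a small $\delta>0$ and shrink $\mathcal O$. Each $g\in\mathcal O$ then has $g^{(2n)}<0$ on an interval of length $\delta$. Outside that interval $g<1$, with $g'>0$ to its left and $g'<0$ to its right. By Rolle's theorem, $g'$ has at most $2n-1$ zeros and $g-1$ has at most $2n$, counted with multiplicity.

Put $G=Z'$ for $m=2n-1$, and $G=Z-u$ for $m=2n$. On $\{Z/u\in\mathcal O\}$ the relevant count is at most $n$. It equals $n$ exactly when $G$ has zeros $t_1<\dots<t_m$ in $I$ with $-L<t_1$ and $t_{2n-1}<L$, subject for odd $m$ to the condition

$$
Z(t_i)>u\quad\text{for all odd }i. \tag{11}
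$$

Such a tuple is unique and has diameter at most $\delta$. The probability that it exists is therefore the expected number of tuples.

*The Kac–Rice density.* Let $Y_t=(D_1Z,\dots,D_mZ)$ for even $m$, and $Y_t=(Z(\tau),D_1Z',\dots,D_mZ')$ for odd $m$. Its density at $(v,0,\dots,0)$ is

$$
p_t(v)=\alpha(y)\,e^{-v^2\mathcal E(t)/2},\qquad \alpha(0)=\frac{\prod_{j=1}^m(j-1)!}{(2\pi)^n\sqrt{h_1\cdots h_{2n-1}}}, \tag{12}
$$

with $\alpha$ continuous. Given this value of $Y_t$, we have $Z=vF_t+R_t$. The regression residual $R_t$ satisfies $\mathbb E\|R_t\|_{C^{2n}(I)}\le\mathbb E\|Z\|_{C^{2n}(I)}$, by Jensen's inequality.

Passing from values to divided differences contributes a factor $\Delta(t)^{-1}$. When $G$ vanishes at $t$,

$$
\prod_i|G'(t_i)|=\Delta(t)^2\prod_i|G[t,t_i]|.
$$

The density of tuples is thus $\Delta(t)p_t(u)J_t(u)$ for even $m$, and $\Delta(t)\int p_t(v)J_t(v)\,dv$ for odd $m$. Here

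$$
J_t(v)=\mathbb E\Big[\mathbf 1_B\prod_i|G[t,t_i]|\ \Big|\ Y_t=(v,0,\dots,0)\Big],
$$

and $B$ is the event $\{Z/u\in\mathcal O\}$, intersected with (11) for odd $m$. Since $\mathcal O$ is bounded, $J_t\le Cu^m$.

*Rescaling.* Put $y=\ell_mx/u$; for $m=1$ there is no $x$ variable. Then

$$
\Delta(t)\,dt=\sqrt m\,(\ell_m/u)^{(m-1)(m+2)/2}\,\Delta(x)\,d\tau\,dx. \tag{13}
$$

Fix $x$ and $|\tau|<L$. If $v/u\to1$, the conditioned field satisfies $Z/u\to f_n(\cdot-\tau)$ in probability in $C^{2n}(I)$. Hence $G[t,t_i]/u\to-\beta_n/m!$. For even $m$, Lemma 3.1 gives

$$
p_t(u)J_t(u)\sim\alpha(0)\,(u\beta_n/m!)^m\,e^{-c_nu^2/2}\,e^{-|x|^2/2}. \tag{14}
$$

For odd $m\ge3$, on $\{Z/u\in\mathcal O\}$ we have $|Z(t_i)-Z(\tau)|\le Cu|y|^{2n}\le Cu|y|^4$. So (11) follows from $v>u(1+C|y|^4)$ and implies $v>u(1-C|y|^4)$. This is also true for $m=1$, where $y=0$. Since $u^2|y|^4\to0$, the integral over $v$ is asymptotic to the right side of (14) divided by $c_nu$.

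The constants $C$ do not increase as $\mathcal O$ shrinks. For small $\delta$, Lemma 3.1 therefore gives uniform upper bounds of the same form in both cases, with $Ce^{-|x|^2/4}$ in place of $e^{-|x|^2/2}$. Dominated convergence, with (5) and (13), gives the probabilities and moments in (6) and (7). The error (10) is negligible. Convergence of the rescaled densities in $L^1$ gives (8).

*Cumulants.* The difference $\kappa_n-\mu_n$ is a linear combination of products $\prod\mu_{n_l}$ with at least two factors and $\sum n_l=n$. Each product is exponentially smaller than $\mu_n$ by Corollary 4.1. The same applies to upcrossings. ∎

**Remark (The quartic law).** Integrating out the minimum between two maxima gives $\int_{x_1}^{x_3}\Delta(x)\,dx_2=(x_3-x_1)^4/6$. The exclusion law of [1] is thus the simplest case of the relation between alternate eigenvalues of orthogonal ensembles and symplectic ensembles [12]. At high threshold it acts on the scale $1/u$, inside the cluster.

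### 5.2 The void probability

The expansion in [1] evaluates the cumulant series at $z=-1$. Whether or not that series converges, it is an asymptotic expansion, with error equivalent to the first omitted term.

**Corollary 5.1.** For every $n\ge1$, as $u\to\infty$,

$$
\log\Pr(N_u=0)-\sum_{k=1}^{n-1}\frac{(-1)^k\kappa_k}{k!}\ \sim\ \frac{(-1)^n\kappa_n}{n!}.
$$

*Proof.* The Bonferroni inequalities give $\Pr(N_u=0)=1+\sum_{k=1}^n(-1)^k\mu_k/k!+O(\mu_{n+1})$. Expand the logarithm to order $n$, and assign weight $k$ to $\mu_k$. The monomials of weight at most $n$ sum to $\sum_{k\le n}(-1)^k\kappa_k/k!$. By (6) and Corollary 4.1, all other terms and the remainder are $O(e^{-c_{n+1}u^2/2})$. Finally, $c_{n+1}>c_n$ by (1). ∎

## 6 Remote competition under a strong signal

Following [1], let $M_S$ be the height reached by moving uphill from the origin in $Z_Q$, restricted to $[-L,L]$. Let $M_R$ be the highest other local maximum, with endpoints allowed and $M_R=-\infty$ if there is none. The remote bias is $B_{\rm remote}(Q)=\mathbb E(M_R-M_S)_+$.

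An independent background peak would win with a probability of exponential order $e^{-Q^2/4}$. Since $c_2<2$, the next result shows that splitting of the signal's own peak is exponentially more likely.

**Proposition 6.1 (Remote wins).** Assume (TP) and put $u=Q/c_2$. As $Q\to\infty$,

$$
\Pr(M_R>M_S)\sim\Gamma(\tfrac54)\,\frac{K_3\,c_2^{3/2}}{\sqrt{2\pi}}\Big(\frac{24c_2}{\beta_2}\Big)^{1/4}Q^{-5/2}e^{-(1-1/c_2)Q^2/2}, \tag{15}
$$

$$
B_{\rm remote}(Q)\sim\frac{81-16\sqrt3}{96}\,\frac{\beta_2\ell_3^4}{u^3}\,\Pr(M_R>M_S). \tag{16}
$$

*Proof.*

*Localization.* The rate function of $Z_Q/Q$ is $\frac12\|f-\rho\|^2$, and $\|f-\rho\|^2=\|f\|^2-2f(0)+1$. This is at least $1$ if $f(0)\le0$.

Almost surely, a path with $M_R>M_S$ and $Z_Q(0)>0$ has two humps of height at least $Z_Q(0)$. If $f$ is a limit of such rescaled paths and $f(0)>0$, then $f/f(0)\in\mathcal A_2$ by (9). Hence

$$
\|f-\rho\|^2\ge c_2f(0)^2-2f(0)+1\ge1-1/c_2,
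$$

with equality throughout only for $f=f_2/c_2$. We may therefore restrict to $Z_Q/u\in\mathcal O$, where $\mathcal O$ is now a small neighbourhood of $f_2$ in $C^4(I)$. The error is exponentially smaller than (15). The same holds for the bias, by Hölder's inequality and the bound $(M_R-M_S)_+\le2\sup_I|Z|$.

On this event there are at most three critical points, all close to the origin, and the endpoints are not maxima. Almost surely, $M_R>M_S$ exactly when there are three critical points $t_1<t_2<t_3$ and

$$
H=\operatorname{sgn}(t_2)\,[Z_Q(t_3)-Z_Q(t_1)]>0 .
$$

In that case $M_R-M_S=H$.

*The Kac–Rice density.* Let $k_t$ be the covariance of $Z(\cdot)$ with $Z(0)$, given that $Z'$ vanishes at $t$. Put $b(t)=k_t(0)$. Then $k_0=f_2/c_2$. The law of $Z_Q$ has density $e^{QZ(0)-Q^2/2}$ with respect to that of $Z$. Completing the square shows that the density of winning triples is

$$
\Delta(t)\Big(\int p_t(v)\,dv\Big)e^{-Q^2(1-b(t))/2}\ \mathbb E\Big[\mathbf 1_{\{Z_Q/u\in\mathcal O,\ H>0\}}\prod_{i=1}^3|Z_Q'[t,t_i]|\Big]. \tag{17}
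$$

Inside the expectation, $Z_Q$ is $Qk_t$ plus the null field conditioned on $Z'$ vanishing at $t$.

The function $b$ is smooth and symmetric, so its gradient in $y$ vanishes at $y=0$. At $\tau=0$ it equals $1/\mathcal E(y)$. At $y=0$ it is the variance of $Z(-\tau)$ given $Z'(0)=Z''(0)=Z'''(0)=0$. Taylor's formula shows that this variance is $k_0(0)+\tau^4k_0^{(4)}(0)/12+O(|\tau|^5)$. By (2) and (3),

$$
b(t)=\frac1{c_2}-\frac{|y|^2}{c_2^2\ell_3^2}-\frac{\beta_2\tau^4}{12c_2}+o(|y|^2+\tau^4). \tag{18}
$$

*Rescaling.* Put $y=\ell_3x/u$ and $\tau=s/\sqrt Q$. For fixed $(x,s)$, the conditioned field satisfies $Z_Q/u\to f_2$ in probability. If $s\ne0$, then $\operatorname{sgn}t_2\to\operatorname{sgn}s$. Integrating $Z_Q'(z)=Z_Q'[t,z]\prod(z-t_i)$ over $[t_1,t_3]$ gives

$$
u^3H\ \longrightarrow\ -\frac{\beta_2\ell_3^4}{24}\,\operatorname{sgn}(s)\,x_2(x_3-x_1)^3 .
$$

On $\mathcal O$ we also have $u^3|H|\le C|x|^4$. By (18), dominated convergence applies to (17), both with and without the weight $u^3H$. Using (12) and (13), $\Pr(M_R>M_S)$ is asymptotic to

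$$
\alpha(0)\sqrt{\frac{2\pi}{c_2}}\Big(\frac{u\beta_2}{6}\Big)^3\frac{\sqrt3\,\ell_3^5}{u^5\sqrt Q}\,e^{-(1-1/c_2)Q^2/2}\int_{sx_2<0}\Delta(x)\,e^{-|x|^2/2-\beta_2s^4/(24c_2)}\,dx\,ds .
$$

For almost every $x$, the variable $s$ ranges over a half-line and contributes $\Gamma(5/4)(24c_2/\beta_2)^{1/4}$. With (5), this proves (15).

For (16), write $x_3-x_1=\sqrt2R\cos\vartheta$ and $x_2=\sqrt{2/3}\,R\sin\vartheta$. The traceless GOE law has density proportional to $R^4e^{-R^2/2}\cos3\vartheta$ on $R>0$, $|\vartheta|<\pi/6$. Since $\mathbb ER^4=35$,

$$
\mathbb E\big[|x_2|(x_3-x_1)^3\big]=140\sqrt3\int_0^{\pi/6}\cos^3\vartheta\,\sin\vartheta\,\cos3\vartheta\,d\vartheta=\frac{81}4-4\sqrt3 .
$$

This gives (16). ∎

Eliminating $K_3$ between (6) and (15) gives a second relation between null and alternative, which complements the one in [1]:

$$
\boxed{\ \Pr(M_R>M_S)\sim\Gamma(\tfrac54)\Big(\frac{6\pi^2Q^2}{c_2\beta_2}\Big)^{1/4}e^{Qu-Q^2/2}\;\frac{\kappa_2(u)}{T},\qquad u=\frac Q{c_2}.\ }
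$$

The local bias is tied in [1] to the mean number of null maxima. The remote bias is tied here to their second factorial cumulant, at a reduced threshold.

## 7 Gaussian example and checks

For a Gaussian template of width $\sigma$, measure positions in units of $\sqrt2\,\sigma$, so that $\rho(t)=e^{-t^2/2}$. Then $h_k=k!$, $\beta_k=(2k-1)!!$, and

$$
f_n(t)=e^{-t^2/2}\sum_{k<n}\frac{(t^2/2)^k}{k!},\qquad c_n=\frac{(2n-1)!!}{(2n-2)!!},\qquad \ell_m^2=\frac{m(m-1)}{c_n}.
$$

The first two corrections to the Poisson model are

$$
\kappa_2(u)\sim\frac{4T}{3\pi^{3/2}}\,u^{-3}e^{-3u^2/4},\qquad \kappa_3(u)\sim\frac{2^{21}\,T}{5\cdot3^{11/2}\pi^2}\,u^{-10}e^{-15u^2/16}.
$$

The interior cumulant $\kappa_2$ is negative at all four thresholds tabulated in [1], so it must change sign at a higher one. Also $c_3<2$, so three clustered maxima are eventually more likely than two independent peaks. Under a signal,

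$$
\Pr(M_R>M_S)\sim\frac{3\sqrt3}{2\pi}\,12^{1/4}\,\Gamma(\tfrac54)\,Q^{-5/2}e^{-Q^2/6},\qquad \frac{B_{\rm remote}(Q)}{\Pr(M_R>M_S)}\sim\frac{27(81-16\sqrt3)}{16\,Q^3}.
$$

The constants can be checked in three ways. Let $\lambda_k$ denote the spectral moments and $\phi$ the standard normal density.

1. For $n=1$, both (6) and (7) give Rice's expression $T\sqrt{\lambda_2}\,e^{-u^2/2}/(2\pi)$.
2. For $n=2$, the right side of (7) reduces to the second-order term of [4, 5]:

$$
\frac{3\sqrt3\,(\lambda_4-\lambda_2^2)^{9/2}}{2\pi\lambda_2^{9/2}(\lambda_2\lambda_6-\lambda_4^2)}\,\frac T{u^5}\,\phi\Big(u\sqrt{\frac{\lambda_4}{\lambda_4-\lambda_2^2}}\Big).
$$

3. For the Gaussian template and $r\ll1/u$, integrating our three-point density over the middle point gives the pair density $u^2e^{-3u^2/4}r^4/(288\sqrt3\,\pi^2)$. This is the large-$u$ limit of the closed form in [1, App. B].

## 8 Conclusions

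For totally positive templates, every high-threshold correction to the Poisson model comes from a single degenerate peak. Its squared norm $c_n$ fixes the exponential order of the $n$th factorial cumulant, and a GOE integral fixes the prefactor. Each cumulant is eventually positive, although nearby maxima repel. The same peak, for $n=2$, determines the remote bias of a strong signal, which is therefore asymptotically independent of the search range.

### 8.1 Scope and open directions

The results hold for fixed $n$ and fixed search length. We give no rates of convergence. At moderate $u$ or $Q$, or in long searches, separated peaks can still dominate.

Some condition on the template is necessary. For the covariance $\sin t/t$ one finds $c_2=9/4$, so two distant peaks cost less than a split one. The Breit–Wigner template does not satisfy (TP) and is not covered by our proof.

Higher dimensions behave differently. For $\rho(t)=e^{-|t|^2/2}$ on the plane, the function $e^{-|t|^2/2}(1+a|t|^2)$ has squared norm $1+4a^2$. For $a>1/2$ it has a ring of maxima above $1$. Adding a small multiple of $e^{-|t|^2/2}\operatorname{Re}(t_1+it_2)^n$ breaks the ring into $n$ isolated maxima. Letting $a\downarrow1/2$ shows that the infimal cost of $n$ peaks is at most $2$ for every $n$. We leave open the optimal configurations in the plane.

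## Appendix A: The mass at a maximum

We prove Lemma 4.1(c), using humps as defined in Sec. 5.1.

**Lemma A.1.** A function $g(t)=\sum_{l=1}^k\big[b_l\,\psi(a_l-t)+b_l'\,\psi'(a_l-t)\big]$, with distinct $a_l$, cannot have $k+1$ humps.

*Proof.* Having $k+1$ humps is an open condition under pointwise convergence. Replace each $\psi'$ by a difference quotient with a small step. Each bracket then contains at most one translate of $\psi$ with a positive coefficient. Replace the corresponding point masses by narrow disjoint tent functions. It now suffices to treat $g(t)=\int\psi(a-t)g_0(a)\,da$, where $g_0$ is continuous, compactly supported, and does not have $k+1$ humps.

By (TP), $\psi$ is a Pólya frequency function. Schoenberg's theorem [13] states that the reciprocal of its two-sided Laplace transform has the form

$$
Ce^{-\gamma z^2+\delta z}\prod_j(1+\epsilon_jz)e^{-\epsilon_jz},
$$

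with real parameters, $\gamma\ge0$ and $\sum\epsilon_j^2<\infty$. Thus $\psi/\int\psi$ is a weak limit of shifted finite convolutions of one-sided exponential densities.

It remains to show that one such convolution does not increase the number of humps. Let $g_1$ be continuous and vanish at infinity, and let $g_2$ be its convolution with a one-sided exponential density. Then $g_2+\epsilon g_2'=g_1$ for some $\epsilon\ne0$. Any humps of $g_2$ can be located at critical points, where $g_1=g_2$. Hence they are also humps of $g_1$. ∎

*Proof of Lemma 4.1(c).* Write $d=2k+1$ and order $t$ increasingly. The case $k=0$ is immediate, so let $k\ge1$. By (4), $A$ has rank $2k$. Its kernel is spanned by the vector with entries $(-1)^{i+1}\operatorname{Pf}A^{(i)}$, where $A^{(i)}$ omits row and column $i$.

Let $\chi$ be a smooth function equal to $1$ near $s$ and to $0$ near the other nodes, and put $D\chi=(D_i\chi)_{i\le d}$. Apply de Bruijn's formula to each $A^{(i)}$. This shows that the mass at $s$ is a nonzero multiple of $\int_{\mathbb R^k}P(a)\,da$, where

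$$
P(a)=\det\big[D\chi,\Psi(a_1),\Psi'(a_1),\dots,\Psi(a_k),\Psi'(a_k)\big].
$$

*The integrand is nonnegative.* By continuity we may take the $a_l$ distinct and perturb $t$ to be strictly increasing. Then $(\chi(t_i))_i=\mathbf 1_S$, where $S$ is an interval of indices. By the hypothesis on $s$, both endpoints of $S$ are odd. We have $P(a)=\Lambda(\mathbf 1_S)/\Delta(t)$, where

$$
\Lambda(v)=\det\big[v_i,\ \psi(a_1-t_i),\ \psi'(a_1-t_i),\ \dots\big]=\sum_i(-1)^{i+1}q_iv_i .
$$

All the minors $q_i$ are positive by (TP).

Suppose $\Lambda(\mathbf 1_S)<0$. Then $\Lambda(v)=0$ for $v=\mathbf 1_S+\lambda\mathbf 1_{\rm odd}$ and some $\lambda>0$. So $v$ lies in the span of the other columns, which means $v_i=g(t_i)$ for a function $g$ as in Lemma A.1. The odd entries of $v$ are positive. Each even entry is smaller than both its neighbours, because the endpoints of $S$ are odd. Thus $g$ has $k+1$ humps, a contradiction.

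*The integrand is not identically zero.* Suppose it is. Divide by $\Delta(a)^4$ and let all the $a_l$ tend to one point $z$. This gives

$$
\det\big[D\chi,\Psi(z),\Psi'(z),\dots,\Psi^{(2k-1)}(z)\big]=0\quad\text{for all }z.
$$

Since $D\chi\neq0$, its orthogonal complement has a basis $w_1,\dots,w_{2k}$. The functions $w_j\cdot\Psi$ have identically zero Wronskian, so they are linearly dependent on some interval. But (TP) allows a nontrivial combination of the $\Psi_i$ at most $d-1$ zeros, a contradiction.

Since $P$ is continuous, $\int P>0$, and the mass is nonzero. ∎
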